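\documentclass[12pt,a4paper]{amsart}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=2.5cm]{geometry}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{remark}[theorem]{Remark}
\newcommand{\Ex}{\mathbb{E}}
\newcommand{\cH}{\mathcal{H}}
\newcommand{\cI}{\mathcal{I}}
\newcommand{\Jl}{J_{\mathrm{lin}}}
\newcommand{\eps}{\varepsilon}
\newcommand{\ph}{\varphi}
\DeclareMathOperator*{\argmin}{arg\,min}
\DeclareMathOperator{\Jac}{Jac}

\title[Efficient minimum distance estimation]{Efficient minimum distance estimation from quantile versions of Zenga and D inequality curves}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\begin{abstract}
A parametric model can be fitted by minimising the $L^2$ distance between the empirical and the theoretical quantile version of the Zenga or $D$ curve. This minimum distance (MD) estimator is asymptotically normal, but its variance can be far from optimal. We prove that the experiment generated by the empirical curve is locally asymptotically normal, find its information matrix, and construct an MD estimator which attains the bound. The estimator fits both the values and the jumps of the curve. It is asymptotically optimal among all functions of the curve. In the Weibull model it has strictly smaller asymptotic variance than the $L^2$ estimator for every shape parameter. For the quantile Zenga curve its efficiency relative to maximum likelihood exceeds $0.9$ along even sample sizes and equals $1$ along odd ones. For the quantile $D$ curve its gain over the $L^2$ estimator is unbounded as the shape parameter tends to zero.
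\end{abstract}

\maketitle

\section{Introduction}

Quantile counterparts of the Zenga and $D$ curves, which go back to Prendergast and Staudte \cite{PS}, describe inequality in a population without any moment assumptions. For a positive random variable with quantile function (qf) $Q$ they are given by
\[
qZ(p;Q)=1-\frac{Q(p/2)}{Q((1+p)/2)},\qquad qD(p;Q)=1-\frac{Q(p/2)}{Q(1-p/2)},\qquad p\in(0,1).
\]
Their integrals are the indices $qZI$ and $qDI$. Nonparametric estimators were studied by Jokiel-Rokita and Pi\k{a}tek \cite{JP23}.

In a parametric model, Pi\k{a}tek \cite{P} proposed the minimum distance (MD) estimator which fits the model curve to the empirical curve in $L^2$. His main result \cite[Theorem 3.4]{P}, derived from Millar's theory \cite{Mi}, states that this estimator exists, is unique and is asymptotically normal. His simulations show a substantial loss against maximum likelihood (ML). The later paper \cite{JP26} gives efficient estimators from frequency tables with fixed bins, which is a different experiment. We know of no result which says how much of the loss in \cite{P} is due to the distance and how much to the curve itself.

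We answer this question by strengthening asymptotic normality to asymptotic optimality. Theorem \ref{main} gives an MD estimator, computed from the same empirical curve, which exists, is unique and has limit law $\mathcal N(0,J^{-1})$, with $J$ defined in \eqref{J}. It also shows that no measurable function of the curve is asymptotically better. The matrix $J$ cannot be read off the Gaussian limit of the empirical curve. The jumps of the curve carry information which disappears in that limit, so the estimator can beat every reweighting of the values of the curve (Corollary \ref{compare}). For $qZ$, the information even depends on the parity of the sample size. We assume a smooth regular model, but not the convergence of the empirical curve process in $L^2$.

Several ingredients are classical. Weighting by an inverse covariance matrix is the optimal rule of the generalised method of moments \cite{Ha}. For sample quantiles see Ogawa \cite{Og}, Chernoff, Gastwirth and Johns \cite{CGJ} and, on the logarithmic scale, Adjieteh and Brazauskas \cite{AB}. These authors have the quantiles themselves at their disposal, and not only their ratios. The empirical $qD$ curve is equivalent to the quasi-ranges of the log-sample, whose use goes back to Mosteller \cite{Mo}; see also \cite{Ch}. Our expansion of sums of functions of spacings follows the method surveyed by Pyke \cite{Py}. Local asymptotic normality under loss of information was studied in general by Le Cam and Yang \cite{LY}. Here we prove it directly, which also identifies the information.

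Section \ref{s2} defines the estimator and Section \ref{s3} contains the proofs of its properties. Section \ref{s4} treats the Weibull distribution, and Section \ref{s5} concludes.

\section{Minimum distance estimator}\label{s2}

We observe $n$ independent variables with qf $\sigma Q_\theta$, where $\theta$ lies in an open set $\Theta\subset\mathbb R^d$ and $\sigma>0$. The curves do not depend on $\sigma$. Let $q_\theta$ be one of the two curves and let $q_n$ be the same curve computed from the empirical qf $Q_n$. As in \cite{P}, $q_n$ is an element of $L^2(0,1)$, and we work with its left-continuous version. For $u\in(0,1/2)$ put
\[
\tau u=u+\tfrac12,\ \ s=1\quad\text{for } qZ,\qquad\qquad \tau u=1-u,\ \ s=-1\quad\text{for } qD.
\]
Primes denote derivatives in $u$, and the index $\theta$ is often omitted. Let
\[
L=\log Q_\theta,\quad h=1/L',\quad g=h\,\partial_\theta L,\quad a(u)=h(u),\quad b(u)=h(\tau u),\quad \eta=\partial_\theta q_\theta .
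\]
We assume throughout:
\begin{itemize}
\item[(A1)] $L$ is of class $C^3$ on $\Theta\times(0,1)$ and $L'>0$.
\item[(A2)] The model is differentiable in quadratic mean with respect to $(\theta,\log\sigma)$.
\item[(A3)] For each $\theta$ the components of $\eta$ are linearly independent, and for each $\delta>0$ we have $\inf_{|\vartheta-\theta|\ge\delta}\|q_\vartheta-q_\theta\|_2>0$.
\end{itemize}
The next condition is used only where it is mentioned, and not in the main theorem.
\begin{itemize}
\item[(A4)] The map $\theta\mapsto q_\theta\in L^\infty(0,1)$ is continuously differentiable.
\end{itemize}

Let $H_0^1$ be the space of absolutely continuous functions $w$ on $[0,1]$ with $w'\in L^2$ and $w(0)=w(1)=0$. Differentiating the identity $P_{\theta,\sigma}(X\le\sigma Q_\theta(u))=u$ shows that the scores for $\theta$ and $\log\sigma$ at the $u$-quantile are $-g'(u)$ and $-h'(u)$. Hence $h$ and the components of $g$ belong to $H^1_0$.

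The estimator of \cite{P} is $\hat\theta^E_n=\argmin_\theta\|q_n-q_\theta\|_2$. Its variant $\hat\theta_n^{HF}$ uses the qf which interpolates the order statistics linearly at the points $(j-1/3)/(n+1/3)$. All minimisers are chosen measurably and are given an arbitrary fixed value when they do not exist.

\subsection{The fitted statistics}
We use the logarithmic scale,
\[
R_n(u)=-\log(1-q_n(2u)),\qquad R_\theta(u)=L(\tau u)-L(u),
\]
and distinguish three cases. Limits are always taken within one case.
\[
\text{(Ze): } qZ,\ n\text{ even};\qquad \text{(Zo): } qZ,\ n\text{ odd};\qquad \text{(D): } qD,\ \text{any } n.
\]
For $k\ge2$ take the grid $u_j=j2^{-k-1}$, $1\le j<2^k$, and the cells $I=[u_j,u_{j+1})$ between consecutive grid points. Write $dR_n(v)$ for the jump of $R_n$ at $v$. The vector $M_{n,k}$ consists of the values $R_n(u_j)$ and, for each cell $I$, of
\[
\sum_{v\in I}|dR_n(v)|\quad\text{for } qZ,\qquad\quad \frac1n\sum_{v\in I}e^{-ln|dR_n(v)|},\ \ l=1,\dots,k,\quad\text{for } qD.
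\]
The sums run over the jump points. Thus for $qZ$ we fit the curve and its total variation.

Let $E,E'$ be independent standard exponential variables and put
\[
A=E/a(u),\qquad B=E'/b(u),\qquad \Delta=B-sA.
\]
To the jump statistics we attach the functions $\psi(x,y)=|y-x|$ in (Ze), $\psi(x,y)=x+y$ in (Zo), and $\psi(x,y)=e^{-l(x+y)}$ in (D). The theoretical counterpart $\mu_k(\theta)$ of $M_{n,k}$ consists of the numbers $R_\theta(u_j)$ and $\int_I\Ex\psi(A,B)\,du$. In the three cases the integrand equals
\[
\frac{a^2+b^2}{ab(a+b)},\qquad \frac1a+\frac1b,\qquad \frac{ab}{(a+l)(b+l)},
\]
so $\mu_k$ is of class $C^2$.

\subsection{The distance}
Let $\cH$ be the Hilbert space of functions $f(u,E,E')$ which are centred for almost every $u$, with norm $\|f\|^2=\int_0^{1/2}\Ex f^2\,du$. For $w$ with $w'\in L^2(0,1)$ put
\[
\iota w=w'(u)(E-1)+w'(\tau u)(E'-1),\qquad\text{so that}\qquad\|\iota w\|^2=\int_0^1w'^2 .
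\]
Define the following elements of $\cH$:
\[
\mathbf e=\iota(\mathrm{id}),\quad \zeta_v=\iota\big(\min(\cdot,v)-v\,\cdot\big),\quad z_v=\mathbf e+\frac{h'(v)}{h(v)}\zeta_v,\quad r_v=\frac{\zeta_{\tau v}}{b(v)}-\frac{\zeta_v}{a(v)}.
\]
For a function $F(u,x,y)$ vanishing for $u$ near $0$ and $1/2$, let $F^\circ(u)=F(u,A,B)-\Ex F(u,A,B)$ and
\[
\Gamma F=F^\circ-\int_0^{1/2}\big(\Ex[F^\circ(v)E]\,z_v+\Ex[F^\circ(v)E']\,z_{\tau v}\big)\,dv .
\]
Let $f_k(\theta)$ be the vector with components $r_{u_j}$ and $\Gamma(1_I\psi)$, and let $\Sigma_k(\theta)$ be its Gram matrix. Both are continuous in $\theta$. We show below that $\Sigma_k$ is invertible and is the asymptotic covariance matrix of $\sqrt n\,M_{n,k}$. The proposed MD estimator is
\begin{equation}\label{est}
\hat\theta_{n,k}=\argmin_{|\vartheta-\hat\theta_n^E|\le n^{-1/5}}\big(M_{n,k}-\mu_k(\vartheta)\big)^{\top}\Sigma_k(\hat\theta^E_n)^{-1}\big(M_{n,k}-\mu_k(\vartheta)\big).
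\end{equation}
It depends on the data only through $q_n$.

\section{Properties of the estimators}\label{s3}

In cases (Ze) and (D) put
\[
c=a+sb,\qquad \eps=A-\Ex(A\mid\Delta),\qquad \kappa=\Ex\eps^2,\qquad \rho=\kappa^{-1}-a^2-b^2 .
\]
Since $\Ex[\eps E]=a\kappa$ and $\Ex[\eps E']=sb\kappa$, we have
\begin{equation}\label{eps}
\eps/\kappa=a(E-1)+sb(E'-1)+\eps^\perp,
\end{equation}
where $\eps^\perp$ is uncorrelated with $E,E'$ and has variance $\rho$.

In (Ze) the variable $\min(A,B)$ is exponential with rate $c$ and independent of $\Delta$. Hence
\[
\eps=\min(A,B)-1/c,\qquad\kappa=c^{-2},\qquad\rho=2ab.
\]
In (D) the conditional density of $A$ given $\Delta$ is proportional to $e^{-cx}$ on $(0,\Delta)$. So $\Ex(A\mid\Delta)=\Delta\, m_1(c\Delta)$, where $m_1(y)$ is the mean of the density proportional to $e^{-yx}$ on $(0,1)$. The function $m_1$ is smooth and strictly decreasing, with bounded derivative. In particular $\rho(u)=0$ if and only if $a(u)=b(u)$. In (Zo) we put $\rho=\infty$, with $\infty\cdot0=0$.

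Let $\Phi$ be the space of functions $\ph$ on $(0,1)$ such that $h\ph\in H^1_0$, $\ph(\tau u)=\ph(u)$ and $\int_0^{1/2}\rho\ph'^2<\infty$. It contains the constants, and in (Zo) nothing else. The \emph{information in the curve} is the matrix $J=J(\theta)$ given by
\begin{equation}\label{J}
t^\top Jt=\min_{\ph\in\Phi}\left\{\int_0^1\big((t^\top g-h\ph)'\big)^2du+\int_0^{1/2}\rho\,\ph'^2\,du\right\},\qquad t\in\mathbb R^d .
\end{equation}
Lemma \ref{proj} shows that the minimum is attained and is a quadratic form in $t$.

Put $S=\iota g$ and $N_\ph=\iota(h\ph)+\ph'\eps^\perp$, the last term being absent in (Zo). The expression in braces is $\|t^\top S-N_\ph\|^2$. Since $\ph'(\tau u)=s\ph'(u)$, \eqref{eps} gives
\begin{equation}\label{N}
N_\ph=(h'\ph)(u)(E-1)+(h'\ph)(\tau u)(E'-1)+\ph'(u)\,\eps/\kappa .
\end{equation}
Let $\Pi_k$ be the orthogonal projection onto the span of the components of $f_k$. These spans increase with $k$, and we write $\Pi$ for the strong limit of $\Pi_k$. Let $\dot\mu_k$ be the Jacobian matrix of $\mu_k$.

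\begin{lemma}\label{proj}
The matrix $\Sigma_k$ is positive definite, $\Pi_kS=\dot\mu_k^\top\Sigma_k^{-1}f_k$, and the Gram matrix of $\Pi_kS$ is $J_k=\dot\mu_k^\top\Sigma_k^{-1}\dot\mu_k$. For each $t$ there is $\ph\in\Phi$ with $t^\top(S-\Pi S)=N_\ph$. The matrix $J$ is the Gram matrix of $\Pi S$, it is positive definite, and $J_k\uparrow J$.
\end{lemma}

\begin{proof}
The elements $r_v$, $\Gamma F$, $N_\ph$ and the components of $S$ are orthogonal to $\mathbf e$. Take any $f\perp\mathbf e$. Its projection onto the range of $\iota$ is $\iota w$ for some $w\in H^1_0$. Put $\ph=w/h$. Then $\langle\zeta_v,f\rangle=w(v)$ and $\langle z_v,f\rangle=(h'\ph)(v)$, so
\begin{equation}\label{pair}
\langle r_v,f\rangle=\ph(\tau v)-\ph(v),\qquad \langle\Gamma F,f\rangle=\int_0^{1/2}\Ex[F^\circ\tilde f]\,du,
\end{equation}
where $\tilde f=f-(h'\ph)(u)(E-1)-(h'\ph)(\tau u)(E'-1)$. Moreover,
\begin{equation}\label{AB}
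\Ex[\tilde fA]=\ph'(u),\qquad \Ex[\tilde fB]=\ph'(\tau u).
\end{equation}

The $\zeta_v$ with distinct $v\in(0,1)$ are linearly independent. In (Ze) and (D) the functions $\psi$ are linearly independent modulo $1,x,y$, while $r_v$ and $\Gamma F-F^\circ$ lie in the range of $\iota$. In (Zo), by \eqref{pair} and \eqref{AB}, $\Gamma(1_I\psi)$ is the increment of $\zeta_{\tau v}/b(v)+\zeta_v/a(v)$ over $I$. In each case the components of $f_k$ are linearly independent, so $\Sigma_k>0$.

For $f=S$ we have $\ph=\partial_\theta L$ and $h\ph'=-\partial_\theta\log h$. Thus $\tilde f$ is the score for $\theta$ of the pair $(A,B)$, and \eqref{pair} gives $\langle f_k,S^\top\rangle=\dot\mu_k$. This proves the formulae for $\Pi_kS$ and $J_k$.

Now let $f=t^\top(S-\Pi S)$. By \eqref{pair} and continuity, $\ph(\tau u)=\ph(u)$. The cells generate the Borel sets of $(0,1/2)$, so for almost every $u$ we also have $\Ex[\tilde f\psi(A,B)]=0$ for all $\psi$. In (Zo) this and \eqref{AB} give $\ph'=0$. In that case $f$ lies in the range of $\iota$, so $f=N_\ph$.

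In (Ze) and (D), \eqref{AB} gives $\Ex[\tilde f\Delta]=0$. Hence $\tilde f(u)$ is orthogonal to the closed span $\mathcal G_u$ of $1$, $\Delta$ and all $\psi(A,B)$. This space contains $\Ex(A\mid\Delta)$. Indeed, in (Ze) that variable equals $(|\Delta|-\Delta)/2+1/c$, and in (D) polynomials in $e^{-\Delta}$ are dense among the square integrable functions of $\Delta$. Therefore $\mathcal G_u\oplus\mathbb R\eps$ contains $A$ and $B$. It then contains the values at $u$ of $S$ and of all $f_k$, and so it contains $\tilde f(u)$ for almost every $u$. It follows that $\tilde f(u)$ is a multiple of $\eps$. By \eqref{AB} it equals $\ph'\eps/\kappa$. Thus $f=N_\ph$ by \eqref{N}, and $\|f\|<\infty$ gives $\ph\in\Phi$.

Conversely, \eqref{N} and \eqref{pair} show that $\Pi N_\ph=0$ for all $\ph\in\Phi$. Hence $\|t^\top S-N_\ph\|\ge\|t^\top\Pi S\|$, with equality for the function found above. This identifies $J$ and gives $J_k\uparrow J$. Finally, if $t^\top\Pi S=0$, then $t^\top\partial_\theta R_\theta(v)=\langle r_v,t^\top S\rangle=0$ for all $v$, and $t=0$ by (A3).
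\end{proof}

In (Ze) and (D) let $\Phi_0$ consist of the smooth $\ph\in\Phi$ which vanish near $0$ and $1$ and are constant near $1/2$. In (Ze) this constant is necessarily zero.

\begin{lemma}\label{dense}
In cases (Ze) and (D), for each $\ph\in\Phi$ there is a constant $c_0$ such that $N_{\ph-c_0}$ lies in the closure of $\{N_{\ph_0}:\ph_0\in\Phi_0\}$. This remains true if $\rho$ and $\eps^\perp$ are replaced by $0$ in the definitions.
\end{lemma}

\begin{proof}
The function $\ph$ is locally in the Sobolev space $H^1$. In (Ze), the relation $\ph(u)=\ph(u+1/2)$ shows that $\ph\in H^1(0,1/2)$ and $\ph(0+)=\ph(1/2)=:c_0$. Since $h$ is bounded and $h'\in L^2$, the map $\ph\mapsto N_\ph$ is continuous in the norm of $H^1(0,1/2)$. It remains to approximate $\ph-c_0$ by smooth functions with compact support in $(0,1/2)$.

In (D) take $c_0=0$. The conditional density of $A$ is at most $|c|+1/\Delta$. On the event $\{\Delta\ge1/a\}$, which has probability at least $e^{-1}$, it is thus at most $2(a+b)$. A density bounded by $y$ has variance at least $1/(12y^2)$. Hence $a^2+b^2+\rho=1/\kappa\le 96e(a^2+b^2)$.

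Let $\chi_\delta$ be symmetric about $1/2$, equal to $0$ on $[0,\delta]$, equal to $1$ on $[2\delta,1/2]$ and linear in between. With $w=h\ph$,
\[
\|N_{(1-\chi_\delta)\ph}\|^2\le2\int_0^{2\delta}\big(w'(u)^2+w'(1-u)^2+\rho\ph'^2\big)du+\frac{192e}{\delta^2}\int_\delta^{2\delta}\big(w(u)^2+w(1-u)^2\big)du.
\]
This tends to $0$ with $\delta$, because $w(u)^2+w(1-u)^2=o(u)$ by the Cauchy--Schwarz inequality. Finally, approximate $(\chi_\delta\ph)'$ in $L^2(0,1/2)$ by smooth functions with compact support in $(\delta,1/2)$, and integrate.
\end{proof}

We now take $\sigma=1$ and realise the sample as follows. Let $E_1,E_2,\dots$ be independent standard exponential variables and $U_j=(E_1+\dots+E_j)/(E_1+\dots+E_{n+1})$. Then $Y_j=L(U_j)$, $j\le n$, are the order statistics of the log-sample. Put $m=\lfloor n/2\rfloor$ and $Z_j=n(Y_j-Y_{j-1})$. For $2\le i\le m$ let
\[
i^*=m+i\ \text{ for } qZ,\qquad i^*=n+2-i\ \text{ for } qD,\qquad A_i=Z_i,\quad B_i=Z_{i^*},\quad \Delta_i=B_i-sA_i.
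\]
The pairs $\{i,i^*\}$ are disjoint. On $((i-1)/n,i/n]$ the function $R_n$ equals $Y_{m+i}-Y_i$ in (Ze) and $Y_{n+1-i}-Y_i$ in (D). Its jump at $(i-1)/n$ is therefore $s\Delta_i/n$. In (Zo) it jumps by $-A_i/n$ at $(i-1)/n$ and by $B_i/n$ at $(i-3/2)/n$. So, up to a bounded number of boundary terms, each jump statistic equals $n^{-1}\sum_{i/n\in I}\psi(A_i,B_i)$.

For $f\in\cH$ define
\[
W_n(f)=\sqrt n\sum_{i=2}^m\int_{(i-1)/n}^{i/n}f(u,E_i,E_{i^*})\,du .
\]
Then $\Ex W_n(f)^2\le\|f\|^2$ and $W_n(f)\xrightarrow{d}\mathcal N(0,\|f\|^2)$. The convergence follows from Lindeberg's theorem for bounded continuous $f$, and by approximation in general. The variables $W_n(\iota\min(\cdot,v))$ differ from $n^{-1/2}\sum_{j\le nv}(E_j-1)$ by $O_P(n^{-1/2}\log n)$, uniformly in $v$. By Donsker's theorem, $v\mapsto W_n(\zeta_v)$ converges weakly in the uniform norm to a Brownian bridge, and
\begin{equation}\label{bridge}
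\max_{j\le n}\big|\sqrt n\,(U_j-j/n)-W_n(\zeta_{j/n})\big|=o_P(1).
\end{equation}

\begin{lemma}\label{lin}
Let the true parameter be $\theta_n\to\theta$. Let $I$ be an interval with $\bar I\subset(0,1/2)$. Let $F(u,x,y)$ be continuous on $\bar I\times(0,\infty)^2$ and bounded in absolute value by a polynomial in $x,y$. Write $F_i=F(i/n,A_i,B_i)$.
\begin{itemize}
\item[(a)] $n^{-1}\sum_{i/n\in I,\,i/n\le v}F_i\to\int_{I\cap(0,v]}\Ex F(u,A,B)\,du$ in probability, uniformly in $v$.
\item[(b)] Suppose that $F=F^{(1)}(u,x,y)+F^{(2)}(u)|y-x|$, where $F^{(2)}$ is continuous and $\partial_xF^{(1)},\partial_yF^{(1)}$ are continuous and polynomially bounded. Then
\[
n^{-1/2}\sum_{i/n\in I}\big(F_i-\Ex_{\theta_n}F(i/n,A,B)\big)=W_n(\Gamma(1_IF))+o_P(1).
\]
\item[(c)] $\sqrt n\,(M_{n,k}-\mu_k(\theta_n))=W_n(f_k(\theta))+o_P(1)$ for each $k$.
\end{itemize}
\end{lemma}

\begin{proof}
By the mean value theorem, $Z_j=n(U_j-U_{j-1})/h_{\theta_n}(U_j^*)$ with $U_j^*\in[U_{j-1},U_j]$. Put $A_i^0=E_i/h_{\theta_n}(i/n)$ and $B_i^0=E_{i^*}/h_{\theta_n}(\tau(i/n))$. From \eqref{bridge} and (A1), uniformly in $i/n\in I$,
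\[
\frac{A_i}{A_i^0}=1-\frac{W_n(z_{i/n})+o_P(1)}{\sqrt n},\qquad \frac{B_i}{B_i^0}=1-\frac{W_n(z_{\tau(i/n)})+o_P(1)}{\sqrt n}.
\]
For a large constant $C$, both ratios lie within $C/\sqrt n$ of $1$ for all these $i$, outside an event of arbitrarily small probability.

Consider the oscillation of $F(i/n,\cdot,\cdot)$ over the points whose coordinates are within relative distance $C/\sqrt n$ of $(A_i^0,B_i^0)$. By dominated convergence it tends to $0$ in $L^2(P)$, uniformly in $i$. So in (a) we may replace $(A_i,B_i)$ by the independent pairs $(A_i^0,B_i^0)$ and apply Kolmogorov's inequality.

In (b), $F$ is locally Lipschitz in $(x,y)$. The oscillation of its gradient also tends to $0$ in $L^2(P)$, since the diagonal has probability zero. Therefore
\begin{multline*}
n^{-1/2}\sum\big(F_i-F(i/n,A_i^0,B_i^0)\big)\\
=-\frac1n\sum\big(A_i^0\,\partial_xF\;W_n(z_{i/n})+B_i^0\,\partial_yF\;W_n(z_{\tau(i/n)})\big)+o_P(1),
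\end{multline*}
with the derivatives taken at $(i/n,A_i^0,B_i^0)$. Integration by parts gives $\Ex[A\,\partial_xF]=\Ex[F^\circ E]$ and $\Ex[B\,\partial_yF]=\Ex[F^\circ E']$. The process $W_n(z_v)$ is asymptotically equicontinuous on compact subsets of $(0,1)$. We may thus freeze it on short intervals and use the law of large numbers on each. The right-hand side becomes $W_n(\Gamma(1_IF)-1_IF^\circ)+o_P(1)$.

The centred sum $n^{-1/2}\sum(F(i/n,A^0_i,B_i^0)-\Ex_{\theta_n}F(i/n,A,B))$ differs from $W_n(1_IF^\circ)$ by a centred variable whose variance tends to $0$. This proves (b).

Part (c) follows from \eqref{bridge} for the values $R_n(u_j)$ and from (b) for the jump statistics. The boundary terms and the errors of the Riemann sums are $O_P(1/n)$.
\end{proof}

The next lemma concerns the estimators of \cite{P}. It needs no convergence in $L^2$ because it works in $L^1$, as Beare and Kaji \cite{BK} do for the quantile process.

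\begin{lemma}\label{pilot}
With probability tending to one $\hat\theta_n^E$ exists, and $\hat\theta_n^E-\theta=O_P(n^{-1/4})$. Under (A4),
\[
\sqrt n(\hat\theta^E_n-\theta)=W_n(f^E)+o_P(1),\qquad f^E=\Big(\int_0^1\eta\eta^\top\Big)^{-1}\int_0^1\eta(p)(1-q_\theta(p))\,r_{p/2}\,dp .
\]
The same holds for $\hat\theta_n^{HF}$.
\end{lemma}

\begin{proof}
Both empirical qfs have the form $Q_n=Q\circ V_n$, where $V_n(u)$ lies within one spacing of $U_{\lceil nu\rceil}$. Hence $\delta_n=\sup_u|V_n(u)-u|=O_P(n^{-1/2})$. We have
\[
|q_n(2u)-q_\theta(2u)|\le\frac{|Q_n(u)-Q(u)|}{Q_n(1/2)}+Q(1/2)\left|\frac1{Q_n(\tau u)}-\frac1{Q(\tau u)}\right|.
\]
Extend $Q$ to the left of $0$, and $1/Q$ to the right of $1$, by their limits. They are then monotone, bounded and continuous on $(-\infty,3/4]$ and $[1/4,\infty)$, respectively. For a monotone function $G$, the integral of $|G(u+\delta)-G(u-\delta)|$ over an interval is at most $2\delta$ times the oscillation of $G$ on the $\delta$-neighbourhood of that interval. It follows that $\sqrt n\|q_n-q_\theta\|_1=O_P(1)$. It also follows that the contribution of $p\notin[\epsilon,1-\epsilon]$ is negligible as $n\to\infty$ and then $\epsilon\to0$.

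As $|q_n-q_\theta|\le1$, we get $\|q_n-q_\theta\|_2=O_P(n^{-1/4})$. By (A3) and continuity, a minimiser exists with probability tending to one and is consistent. It satisfies $\|q_{\hat\theta_n^E}-q_\theta\|_2\le2\|q_n-q_\theta\|_2$. The components of $\eta$ are linearly independent on some compact subinterval of $(0,1)$. So $\|q_\vartheta-q_\theta\|_2$ is at least a positive multiple of $|\vartheta-\theta|$ near $\theta$, and the rate follows.

Under (A4), the equation $\int\eta_{\hat\theta_n^E}(q_n-q_{\hat\theta_n^E})=0$ and the $L^1$ bound give
\[
\Big(\int\eta\eta^\top+o_P(1)\Big)\sqrt n(\hat\theta_n^E-\theta)=\sqrt n\int\eta\,(q_n-q_\theta)+o_P(1).
\]
By \eqref{bridge}, $\sqrt n(q_n-q_\theta)(p)=(1-q_\theta(p))W_n(r_{p/2})+o_P(1)$ uniformly on $[\epsilon,1-\epsilon]$. Finally,
\[
(1-q_\theta(2u))\|r_u\|\le \frac{Q'(u)}{Q(1/2)}+Q(1/2)\frac{Q'(\tau u)}{Q(\tau u)^2}
\]
is integrable on $(0,1/2)$, so we may let $\epsilon\to0$.
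\end{proof}

The lower bound rests on the following lemma. In its proof we move the order statistics without changing the empirical curve at all.

\begin{lemma}\label{fibre}
In cases (Ze) and (D), let $N$ belong to the closure of $\{N_\ph:\ph\in\Phi_0\}$. There are random variables $\tilde\Lambda_n\ge0$ such that
\[
\Ex(\tilde\Lambda_n\mid q_n)\le1,\qquad \log\tilde\Lambda_n=W_n(N)-\tfrac12\|N\|^2+o_P(1).
\]
\end{lemma}

\begin{proof}
By a diagonal argument it suffices to treat $N=-N_\ph$ with $\ph\in\Phi_0$. Put $\lambda=\ph'/\kappa$ on $(0,1/2)$ and choose a compact interval $I\subset(0,1/2)$ containing its support. The index $i$ runs over $i/n\in I$, and a subscript $i$ means evaluation at $(i/n,A_i,B_i)$.

We construct an injective map $T$ of the ordered log-sample which replaces $(A_i,B_i)$ by $(A_i+\delta_i,B_i+s\delta_i)$ and keeps $Y_1$ and all other spacings. In (Ze) we also require $\sum\delta_i=0$. Let $\nu_j$ be the resulting shift of $Y_j$. For $j\le m$ we have $\nu_j=n^{-1}\sum_{i\le j}\delta_i$. This equals $\nu_{m+j}$ in (Ze) and $\nu_{n+1-j}$ in (D), so $T$ preserves $q_n$. Also $\nu_j=0$ when $j/n$ is outside a fixed compact subset of $(0,1)$. We shall arrange that
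\begin{gather}
\sum|\delta_i|=O_P(\sqrt n),\qquad \max_j|\sqrt n\,\nu_j-\ph(j/n)|=o_P(1),\label{T1}\\
\log\Jac T-\sum c_i\delta_i=-n^{-1/2}\sum\lambda_i\eps_i-\frac12\int_0^{1/2}\frac{\ph'^2}{\kappa}+o_P(1).\label{T2}
\end{gather}

\emph{Construction in (Ze).} Put $G_i=\min(A_i,B_i)$ and $\gamma_i=c_i\ph'(i/n)$. Keep each $\Delta_i$ and replace $G_i$ by
\[
G_i+\delta_i=\alpha\,(1+\gamma_i/\sqrt n)\,G_i,\qquad \alpha=\frac{\sum G_i}{\sum(1+\gamma_i/\sqrt n)G_i}.
\]
For large $n$ this is a bijection of the positive orthant which preserves $\sum G_i$. By Lemma \ref{lin}(a), $n^{-1}\sum_{i/n\le v}\gamma_iG_i\to\ph(v)$ uniformly in $v\le1/2$. Since $\ph(1/2)=0$, we obtain $\alpha=1+o_P(n^{-1/2})$ and then \eqref{T1}.

The factor $\alpha$ is homogeneous of degree zero in $(G_i)$. By Euler's identity, $\Jac T=\prod_i[\alpha(1+\gamma_i/\sqrt n)]$. The left-hand side of \eqref{T2} therefore equals
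\[
\sum\Big[\log\Big(1+\frac{\gamma_i}{\sqrt n}\Big)-\frac{\gamma_ic_iG_i}{\sqrt n}\Big]+\sum(\log\alpha-\alpha+1)-(\alpha-1)\sum\Big[c_iG_i\Big(1+\frac{\gamma_i}{\sqrt n}\Big)-1\Big].
\]
The last sum is $O_P(\sqrt n)$ by Lemma \ref{lin}, so the last two terms are $o_P(1)$. As $\gamma_i(c_iG_i-1)=\lambda_i\eps_i$ and $\gamma_i^2=\ph'(i/n)^2/\kappa_i$, we get \eqref{T2}.

\emph{Construction in (D).} We use the Stein kernel (see \cite{St}) of the conditional law of $A$,
\[
K(u,x,\Delta)=\int_x^\Delta\big(y-\Delta m_1(c\Delta)\big)e^{-c(y-x)}dy=-\int_0^x\big(y-\Delta m_1(c\Delta)\big)e^{-c(y-x)}dy .
\]
It vanishes at $x=0$ and $x=\Delta$. Its derivative $K_x$ at fixed $\Delta$ satisfies $K_x=cK-\eps$ at $x=A$. The first formula for $c\ge0$ and the second for $c<0$ give $|K|\le\Delta^2$ and $|cK|\le\Delta$. Hence $|K_x|\le2\Delta$. Conditional integration by parts gives $\Ex K=\Ex[\eps A]=\kappa$ and $\Ex[2KK_x]=c\,\Ex K^2$. The latter identity yields $\Ex K_x^2=\Ex\eps^2=\kappa$.

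Put $\delta_i=n^{-1/2}\lambda_iK_i$, and define $T$ only on the set $\{\max\Delta_i<n^{1/4}\}$, whose probability tends to one. On this set, for large $n$, the map $A_i\mapsto A_i+\delta_i$ is an increasing bijection of $(0,\Delta_i)$. Lemma \ref{lin}(a) gives \eqref{T1} and
\[
\log\Jac T=\sum\log\big(1+n^{-1/2}\lambda_iK_{x,i}\big)=n^{-1/2}\sum\lambda_iK_{x,i}-\frac12\int_0^{1/2}\lambda^2\kappa+o_P(1).
\]
Since $K_x=cK-\eps$, this is \eqref{T2}.

\emph{The likelihood ratio.} Let $\ell$ be the log-density of $\log X$ and let $p_n$ be the density of $Y=(Y_1,\dots,Y_n)$. Put $\tilde\Lambda_n=p_n(TY)\Jac T(Y)/p_n(Y)$ where $T$ is defined, and $\tilde\Lambda_n=0$ elsewhere. The map $T$ is injective and preserves $q_n$. A change of variables gives $\Ex[\tilde\Lambda_n1_\Omega]\le P(\Omega)$ for every event $\Omega$ determined by $q_n$. This is the first assertion.

We have $\ell'\circ L=h'$ and $\ell''\circ L=hh''$. Taylor's formula, \eqref{bridge} and \eqref{T1} give
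\[
\log\frac{p_n(TY)}{p_n(Y)}=\sum_{j=1}^nh'(j/n)\nu_j+\int_0^1(h''\ph)(v)W_n(\zeta_v)\,dv+\frac12\int_0^1hh''\ph^2+o_P(1).
\]
In the first sum, write $h'(j/n)=n[h((j+1)/n)-h(j/n)]+O(1/n)$ and sum by parts. By \eqref{T1}, the result is
\[
-\sum\big(h(i/n)+sh(i^*/n)\big)\delta_i+o_P(1)=-\sum c_i\delta_i+o_P(1).
\]
We add $\log\Jac T$ and use \eqref{T2}. Lemma \ref{lin}(b) applies to $F=\lambda\eps$, for which $\Gamma F=\lambda\eps-\int_0^1(h\ph')(v)z_v\,dv$. Thus
\[
\log\tilde\Lambda_n=-W_n\Big(\lambda\eps-\int_0^1(h'\ph)'(v)\,\zeta_v\,dv-\mathbf e\int_0^1h\ph'\Big)-\frac12\Big(\int_0^{1/2}\frac{\ph'^2}\kappa-\int_0^1hh''\ph^2\Big)+o_P(1).
\]
Now $\int_0^1(h'\ph)'(v)(1_{\{u<v\}}-v)\,dv=-(h'\ph)(u)+\int_0^1h'\ph$ and $\int_0^1(h\ph)'=0$. By \eqref{N}, the argument of $W_n$ is $N_\ph$. The second bracket is $\|N_\ph\|^2$, because $\int((h\ph)')^2=\int h^2\ph'^2-\int hh''\ph^2$ and $a^2+b^2+\rho=1/\kappa$.
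\end{proof}

We can now state the main result. Let $\mathbb P_{n,\theta}$ be the law of $q_n$. An estimator $T_n$ is called regular at $\theta$ if $\sqrt n(T_n-\theta)-t$ has a limit law under $\theta+t/\sqrt n$ which does not depend on $t$.

\begin{theorem}\label{main}
Assume (A1)--(A3). In each of the cases (Ze), (Zo) and (D) there is a sequence $k_n\to\infty$, depending only on the model, such that the following holds for $\hat\theta_n=\hat\theta_{n,k_n}$ and every $\theta\in\Theta$.
\begin{itemize}
\item[(i)] With probability tending to one, $\hat\theta_n$ exists and is unique, and
\[
\sqrt n(\hat\theta_n-\theta)=J^{-1}W_n(\Pi S)+o_P(1)\xrightarrow{d}\mathcal N(0,J^{-1}).
\]
This remains true for any smaller sequence $k_n\to\infty$. For every sufficiently large fixed $k$ it holds for $\hat\theta_{n,k}$ with $J_k,\Pi_k$ in place of $J,\Pi$, and $J_k\uparrow J$.
\item[(ii)] The laws of the empirical curve are locally asymptotically normal with information $J$. Namely, for each $t\in\mathbb R^d$, under $\theta$,
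\[
\log\frac{d\mathbb P_{n,\theta+t/\sqrt n}}{d\mathbb P_{n,\theta}}=t^\top J\sqrt n(\hat\theta_n-\theta)-\frac12t^\top Jt+o_P(1).
\]
\item[(iii)] The estimator $\hat\theta_n$ is regular and is asymptotically optimal among all estimators $T_n$ which are measurable functions of $q_n$. That is, the limit law of every regular $T_n$ is a convolution of $\mathcal N(0,J^{-1})$ with another law. Moreover, for arbitrary $T_n$ and every loss $\mathcal L\ge0$ with closed, convex and symmetric sublevel sets,
\[
\sup_{H}\liminf_{n\to\infty}\max_{t\in H}\Ex_{\theta+t/\sqrt n}\,\mathcal L\big(\sqrt n(T_n-\theta)-t\big)\ge\int\mathcal L\,d\mathcal N(0,J^{-1}),
\]
where $H$ runs over the finite subsets of $\mathbb R^d$.
\end{itemize}
\end{theorem}

\begin{proof}
(i) Let $\Theta_k$ be the compact set of those $\theta$ for which $|\theta|\le k$, the distance from $\mathbb R^d\setminus\Theta$ is at least $1/k$, and all eigenvalues of $J_k(\theta)$ are at least $1/k$. By Lemma \ref{proj}, each $\theta$ belongs to $\Theta_k$ for all large $k$.

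Fix $k$ and $C$. Suppose that $\theta\in\Theta_k$, $|\hat\theta_n^E-\theta|\le n^{-1/5}/2$ and $|M_{n,k}-\mu_k(\theta)|\le C/\sqrt n$. The following estimates are uniform under these conditions. The criterion in \eqref{est} has Hessian $2J_k(\theta)+o(1)$ on the whole ball. Its gradient at $\theta$ is
\[
-2\big(\dot\mu_k^\top\Sigma_k^{-1}+o(1)\big)\big(M_{n,k}-\mu_k(\theta)\big)=O(n^{-1/2}).
\]
For large $n$ the criterion is thus strongly convex. Its unique minimiser is within $O(n^{-1/2})$ of $\theta$, and so is an interior point of the ball. Consequently,
\[
\sqrt n(\hat\theta_{n,k}-\theta)=J_k^{-1}\dot\mu_k^\top\Sigma_k^{-1}\sqrt n\big(M_{n,k}-\mu_k(\theta)\big)+o(1).
\]
Lemma \ref{lin}(c) holds along all convergent sequences of parameters, and $f_k$ is continuous. Hence that expansion is uniform on $\Theta_k$. By Lemma \ref{proj} and Chebyshev's inequality, for every $\epsilon>0$,
\[
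\sup_{\theta\in\Theta_k}P_\theta\big(|\hat\theta_n^E-\theta|\le n^{-1/5}/2\ \text{ and }\ \mathcal B_{n,k}(\epsilon)\big)\to0 .
\]
Here $\mathcal B_{n,k}(\epsilon)$ is the event that \eqref{est} has no unique minimiser, or that $\sqrt n(\hat\theta_{n,k}-\theta)$ differs from $J_k^{-1}W_n(\Pi_kS)$ by more than $\epsilon$. Together with Lemma \ref{pilot}, this proves the statement for fixed $k$.

Choose increasing integers $n_k$ such that the supremum with $\epsilon=1/k$ is at most $1/k$ for all $n\ge n_k$. Take any $k_n\to\infty$ with $n_{k_n}\le n$ for large $n$. At each $\theta$, Lemma \ref{pilot} gives $P_\theta(\mathcal B_{n,k_n}(1/k_n))\to0$. Since $J_k^{-1}\Pi_kS\to J^{-1}\Pi S$ in $\cH^d$ and $\Ex W_n(f)^2\le\|f\|^2$, part (i) follows.

(ii) By Lemmas \ref{proj} and \ref{dense} there is a constant $c_0$ such that
\[
\iota(t^\top g-c_0h)=t^\top\Pi S+N,\qquad \Pi N=0,
\]
where $N$ is as in Lemma \ref{fibre}. In (Zo) we have $N=0$ and take $\tilde\Lambda_n=1$. Let $\Lambda_n$ be the likelihood ratio of the whole sample for the parameter $(\theta+t/\sqrt n,\ \log\sigma=-c_0/\sqrt n)$ against $(\theta,0)$. Under the first of these parameters, $q_n$ has law $\mathbb P_{n,\theta+t/\sqrt n}$.

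For $w\in H_0^1$ we have $-n^{-1/2}\sum_{j=1}^nw'(U_j)=W_n(\iota w)+o_P(1)$. For $w=\min(\cdot,v)-v\,\cdot$ this follows from \eqref{bridge} and the linear expansion of a sample quantile \cite[Corollary 21.5]{V}. These functions span a dense subspace of $H_0^1$, and both linear statistics have second moment at most $\int w'^2$, so the relation holds for all $w$. By (A2) and the likelihood expansion in models differentiable in quadratic mean \cite[Theorem 7.2]{V},
\[
\log\Lambda_n=W_n(t^\top\Pi S)-\tfrac12t^\top Jt+W_n(N)-\tfrac12\|N\|^2+o_P(1).
\]
Put $\Lambda^*_n=\exp\{t^\top J\sqrt n(\hat\theta_n-\theta)-t^\top Jt/2\}$, which is a function of $q_n$. By (i) and Lemma \ref{fibre}, $\Lambda_n-\Lambda_n^*\tilde\Lambda_n=o_P(1)$.

The variables $\Lambda_n$ and $\tilde\Lambda_n$ are nonnegative, have means at most one, and converge in law to variables with mean one. Their means therefore tend to one, and they are uniformly integrable. In particular $\Ex(\tilde\Lambda_n\mid q_n)\to1$ in $L^1$, since this conditional expectation is at most one. For each $C$ we also have $(\Lambda_n-\Lambda_n^*\tilde\Lambda_n)1_{\{\Lambda_n^*\le C\}}\to0$ in $L^1$. Conditioning on $q_n$ and letting $C\to\infty$ gives
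\[
\Ex(\Lambda_n\mid q_n)=\Lambda_n^*+o_P(1).
\]
The likelihood ratio in (ii) is at least $\Ex(\Lambda_n\mid q_n)$, and the difference has mean at most $1-\Ex\Lambda_n\to0$. As $\log\Lambda_n^*=O_P(1)$, part (ii) follows.

(iii) Regularity follows from (i), (ii) and Le Cam's third lemma. The other two assertions are the convolution theorem and the local asymptotic minimax theorem \cite[Theorems 3.11.2 and 3.11.5]{VW}. They hold for every locally asymptotically normal sequence of experiments with nonsingular information $J$.
\end{proof}

Let $\Jl$ and $\cI$ be defined by \eqref{J} with $\rho$ replaced by $0$ and by $\infty$, respectively. Thus $\cI$ is the Fisher information for $\theta$ in one observation when $\sigma$ is unknown. In (Zo) we have $J=\cI$, which reflects the fact that $q_n$ then determines the sample up to scale.

Call an estimator \emph{linear in the curve} if its normalised error is $W_n(f)+o_P(1)$, where the components of $f$ lie in the closed span of the $r_v$ and $\langle f,S^\top\rangle$ is the identity matrix. This is the form of the expansion of a weighted least squares fit of the values of the curve. Under (A4), Lemma \ref{pilot} shows that $\hat\theta^E_n$ and $\hat\theta_n^{HF}$ are linear in the curve, because $(1-q_\theta(p))\langle r_{p/2},S\rangle=\eta(p)$.

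\begin{corollary}\label{compare}
The asymptotic covariance matrix $V$ of any estimator linear in the curve satisfies
\[
V\ge\Jl^{-1}\ge J^{-1}\ge\cI^{-1}.
\]
Let $d=1$, let $\bar g$ be the component of $g$ orthogonal to $h$ in $H^1_0$, and put $\omega=h\bar g''$. If $\omega(u)+\omega(\tau u)=0$ for all $u$, then $\Jl=J=\cI$. Otherwise $\Jl<J=\cI$ in (Zo), and $\Jl<J<\cI$ in (Ze). The latter inequalities then also hold in (D), provided that $a\ne b$ almost everywhere.
\end{corollary}

\begin{proof}
Let $S_0$ be the projection of $S$ onto the closed span of the $r_v$. By \eqref{pair}, the orthogonal complement of this span in $\iota(H^1_0)$ consists of the elements $\iota(h\ph)$ with $\ph(\tau u)=\ph(u)$. Hence $\Jl$ is the Gram matrix of $S_0$, and it is positive definite as in Lemma \ref{proj}. The components of $f-\Jl^{-1}S_0$ are orthogonal to those of $S_0$, so $V\ge\Jl^{-1}$. The other inequalities hold because \eqref{J} is monotone in $\rho$.

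For $d=1$, in (Ze) and (D),
\begin{equation}\label{loss}
\cI-J=\sup_{\ph\in\Phi}\Big\{2\int_0^1\bar g'(h\ph)'-\|N_\ph\|^2\Big\}.
\end{equation}
By Lemma \ref{dense} it suffices to take $\ph=c_0+\ph_0$ with $\ph_0\in\Phi_0$. For such $\ph$ the integral equals $-\int_0^{1/2}(\omega(u)+\omega(\tau u))\ph_0(u)\,du$. Thus $J=\cI$ if and only if $\omega+\omega\circ\tau$ vanishes, and the same argument applies to $\Jl$. Finally, suppose that $\rho>0$ almost everywhere and $J=\Jl$. Then the minimiser in \eqref{J} has $\int\rho\ph'^2=0$. It is therefore constant, and $J=\cI$.
\end{proof}

\begin{corollary}
Under (A4), $\sqrt n(q_{\hat\theta_n}-q_\theta)\xrightarrow{d}\eta^\top\xi$ in $L^\infty(0,1)$, where $\xi\sim\mathcal N(0,J^{-1})$. The plug-in estimator of the corresponding index $qZI$ or $qDI$ is asymptotically normal with variance $(\int\eta)^\top J^{-1}(\int\eta)$. No regular estimator of the index based on $q_n$ has a smaller asymptotic variance.
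\end{corollary}

\begin{proof}
Apply the delta method to Theorem \ref{main}(i), and the convolution theorem to the differentiable functional $\theta\mapsto\int q_\theta$.
\end{proof}

\begin{remark}\label{drop}
If the jump statistics are left out of $M_{n,k}$, the proof of Theorem \ref{main}(i) gives an MD estimator with covariance $\Jl^{-1}$. When $d=1$ and $L(1-u)=-L(u)$ for all $\theta$, as in the lognormal and log-logistic models, we have $\omega(1-u)=-\omega(u)$. This simpler estimator, based on $qD$, is then as efficient as ML.
\end{remark}

\begin{remark}
Theorem \ref{main}(iii) concerns the step curve $q_n$ as an element of $L^2$. An interpolated curve is a different statistic, and the bound is not claimed for all functions of it. The estimator $\hat\theta_n^{HF}$ is covered by Corollary \ref{compare}.
\end{remark}

\section{Weibull distribution}\label{s4}

For the Weibull distribution with shape parameter $\beta$, put $\theta=1/\beta$ and $x=x(u)=-\log(1-u)$. Then $L=\theta\log x$ and $q_\theta(2u)=1-e^{-\theta R_1(u)}$, where $R_1$ denotes $R_\theta$ at $\theta=1$. Condition (A1) is clear and (A2) is standard. Condition (A3) holds since $q_\theta$ is strictly increasing in $\theta$. Condition (A4) holds since its derivatives in $\theta$ are bounded, locally uniformly in $\theta$.

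For $qZ$ we have $\mu_k(\theta)=\theta\mu_k(1)$ and $\Sigma_k(\theta)=\theta^2\Sigma_k(1)$. With probability tending to one, the estimator is then given by
\[
\hat\theta_{n,k}=\frac{\mu_k(1)^\top\Sigma_k(1)^{-1}M_{n,k}}{\mu_k(1)^\top\Sigma_k(1)^{-1}\mu_k(1)},
\]
which needs neither a starting point nor numerical minimisation. For both curves $\Jl$, $J$ and $\cI$ are proportional to $\theta^{-2}$. Hence the asymptotic efficiency $J/\cI$ of $\hat\theta_n$ relative to ML does not depend on $\beta$. Let $V^E=\|f^E\|^2$ be the asymptotic variance of $\hat\theta_n^E$ and $\hat\theta_n^{HF}$.

\begin{theorem}\label{weib}
In the Weibull model the following holds.
\begin{itemize}
\item[(a)] For both curves and every $\beta$, $J^{-1}<\Jl^{-1}\le V^E$.
\item[(b)] For $qZ$, $J/\cI=1$ along odd $n$, and $0.9<J/\cI<1$ along even $n$.
\item[(c)] For $qD$, $J/\cI<1$, and the ratio $V^E/J^{-1}$ tends to infinity as $\beta\to0$.
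\end{itemize}
\end{theorem}

\begin{proof}
Take $\theta=1$ and let $\gamma_{\rm E}$ be Euler's constant. Direct computation gives
\[
h=xe^{-x},\quad hh''=-x,\quad \bar g=h(\log x-1+\gamma_{\rm E}),\quad \cI=\frac{\pi^2}6,\quad \omega=1-x(\log x+\gamma_{\rm E}),
\]
and $\int_0^1\omega\,du=0$. The function $\omega$ is bounded on $(0,1/2)$ and tends to $-\infty$ at $1$. So $\omega+\omega\circ\tau$ does not vanish identically for either curve. The function $h(u)-h(1-u)$ is analytic and not identically zero, so $a\neq b$ almost everywhere in (D). Corollary \ref{compare} now gives (a), and $J<\cI$ in (Ze) and (D).

(b) It remains to bound $\cI-J$ in (Ze). Put $G(u)=\int_0^u(\omega(v)+\omega(v+1/2))\,dv$, so that $G(0)=G(1/2)=0$. Let $G_*$ be the midpoint of the range of $G$. For $\ph=c_0+\ph_0$ with $\ph_0\in\Phi_0$, the integral in \eqref{loss} equals $\int_0^{1/2}(G-G_*)\ph'$. As $hh'$ vanishes at $0$ and $1$,
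\[
\|N_\ph\|^2=\int_0^{1/2}(a+b)^2\ph'^2\,du+\int_0^1x\ph^2\,du.
\]
Dropping the last term and maximising pointwise in $\ph'$, we obtain
\[
\cI-J\le\frac{(\max G-\min G)^2}4\int_0^{1/2}\frac{du}{(a+b)^2}.
\]

We have $\omega\le1+e^{-1-\gamma_{\rm E}}<1.21$. On $[1/2,1)$ the function $\omega$ is decreasing and concave, since $\omega'=-(1+\gamma_{\rm E}+\log x)e^x$. Also $\omega(0.84)>-1.17$, $\omega(0.85)<-1.30$ and $\omega(0.67)<0.246$. So $1.21+\omega$ changes sign at a point $u_0\in(0.84,0.85)$. By Jensen's inequality,
\[
\max G-\min G\le\int_0^{1/2}(G')^+\le\int_{1/2}^{u_0}(1.21+\omega)\,du\le0.35\,(1.21+0.246)<0.51.
\]
The function $a+b$ is concave. It exceeds $0.346$ at $u=0$ and $u=0.5$, and it exceeds $0.536$ at $u=0.2$ and $u=0.4$. Bounding it below by linear interpolation gives
\[
\int_0^{1/2}\frac{du}{(a+b)^2}\le\frac{0.3}{0.346\cdot0.536}+\frac{0.2}{0.536^2}<2.32.
\]
Hence $\cI-J<0.151<\cI/10$.

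(c) Keep $h$, $L$ and $r_u$ at their values for $\theta=1$. For general $\theta$, Lemma \ref{pilot} gives
\[
f^E=\theta\int_0^{1/2}\frac{r_u}{R_1(u)}\,\pi_\theta(du),
\]
where $\pi_\theta$ is the probability measure with density proportional to $R_1^2e^{-2\theta R_1}$. The function $R_1$ decreases strictly to $0$ at $1/2$, so $\pi_\theta$ concentrates at $1/2$ as $\theta\to\infty$.

Let $\chi$ be the piecewise linear function equal to $1$ for $|u-1/2|\le\delta$ and to $0$ for $|u-1/2|\ge2\delta$. Put $w=\chi h\,(L-L(1/2))$. Then $\|\iota w\|^2\le C\delta$ for small $\delta$, and $\langle r_u,\iota w\rangle=\chi(u)R_1(u)$ by \eqref{pair}. By the Cauchy--Schwarz inequality,
\[
\frac{V^E}{\theta^2}\ge\frac{(\int\chi\,d\pi_\theta)^2}{C\delta}\longrightarrow\frac1{C\delta}\qquad(\theta\to\infty).
\]
As $\delta$ is arbitrary and $\theta^2J$ is a positive constant, (c) follows.
\end{proof}

For comparison, the simulations in \cite{P} with $n=500$ and $\beta=0.5,1,2,3$ give the following ratios of the mean integrated squared error of the ML plug-in curve to that of $q_{\hat\theta_n^E}$. They are $0.64$, $0.72$, $0.78$, $0.76$ for $qZ$, and $0.19$, $0.37$, $0.60$, $0.68$ for $qD$.

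\section{Conclusions}\label{s5}

The loss of the $L^2$ estimator against ML splits into three parts, according to the chain $V^E\ge\Jl^{-1}\ge J^{-1}\ge\cI^{-1}$. The first part is removed by weighting the values of the curve, and the second by fitting its jumps as well. The third cannot be removed by any estimator based on the empirical curve. The estimator \eqref{est} removes the first two, and for the Weibull $qZ$ curve the remaining loss of information is below ten per cent.

The results are asymptotic. The sequence $k_n$ comes from a diagonal argument and we give no rate for it, although each fixed $k$ gives an explicit estimator with a known limit covariance. The jump statistics depend on individual spacings, so for rounded data the estimator of Remark \ref{drop} may be preferable.

\end{document}
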